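# The price of convexity in MAP estimation: approximation gaps on very small Markov random fields, under a lattice assumption

Claude

*Autonomous unpublished manuscript*

## Abstract

The standard relaxations for Maximum a Posteriori (MAP) estimation in a Markov Random Field (MRF) all give upper bounds that are convex in the parameters. We show that convexity alone limits their quality, even on instances that enumeration solves at once.

Our assumption is that approximating the closest vector problem in dimension $n$ within a factor $n^4$ takes nearly exponential time in the worst case. We consider MRFs on $N$ nodes with $k$ labels, cliques of size $c$ and nonnegative potentials. We call such an MRF *small* if its nonzero potentials involve only $(\log\log N)^p$ nodes, for a suitable constant $p$. Under the assumption, no polynomial-time convex relaxation has, on all small MRFs:

1. a multiplicative bound above $\frac12$ for $c=3$, $k=2$. This is tight, since a semidefinite relaxation attains $\frac12$ on all MRFs.
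2. a multiplicative bound above $k^{2-c}$ for $3\le c\le k+1$ and $k$ a prime power. This is within a factor $k$ of the $k^{1-c}$ bound of the $\ell_c$-sphere relaxation.
3. a multiplicative bound above $k^{-\Omega(1)}$ for $c=2$, $k\ge10$, or an additive error below a fixed fraction of the modularity norm for $c=k=2$.

The relaxation may have any form and any number of constraints. The proofs rest on an unconditional reduction, which shows more under the same assumption: no polynomial-time upper bound, convex or not, comes within the factors above of the best decomposition of an MRF into small ones.

# Chapter 1. Introduction

Many labeling problems in vision and learning are solved by MAP estimation in a Markov Random Field. The problem is NP-hard, so it is usually replaced by a convex relaxation. Cour [1] compares the main relaxations (L2QP, CQP, spectral, LP, SOCP, SDP). He proves a multiplicative bound $1/k^{c-1}$ for cliques of size $c$, and an additive bound in terms of a *modularity norm*. He also asks whether some more general principle could produce tighter relaxations.

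A natural candidate runs through his report: the MAP value is convex in the parameters. By Jensen's inequality, a convex upper bound that is exact on a class of MRFs is at least as tight as *every* decomposition into members of that class. One never has to search for the decomposition. The LP relaxation accounts in this way for all spanning trees at once [2]. The cycle inequalities account for all planar binary subproblems without external field [3], and a fixed level of the Sherali–Adams hierarchy accounts for all subproblems of a fixed treewidth [4]. One could hope to absorb any tractable class into an efficient relaxation, at least approximately.

We show that this fails for a very simple tractable class, assuming lattice problems are nearly exponentially hard. The class consists of the MRFs whose nonzero potentials involve $(\log\log N)^{O(1)}$ of the $N$ nodes. On this class, efficient convex relaxations are subject to the same thresholds that Håstad [5] and Chan [6] proved for arbitrary algorithms on arbitrary instances. For binary labels and cliques of size three, the best multiplicative bound on this trivial class is therefore exactly the best bound in general, namely $\frac12$.

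Three lines of earlier work are related.

- **NP-hardness of approximation** [5, 6] applies to all algorithms. For that very reason it says nothing about a tractable class.
- **Size lower bounds** for linear and semidefinite programs [7, 8] (see also [9]) are the closest in their conclusion. They are unconditional, and those of [7, 8] already work by planting a small instance among many nodes. They do not cover relaxations with exponentially many constraints and a separation oracle, or other convex programs. The matching polytope shows that efficient solvability does not imply a small LP [10].
- **Hardness of finding certificates.** Cluster pursuit [11] searches for useful subproblems, and choosing the best cycle is NP-hard [12]. This does not exclude a different efficient bound that is tighter. In proof complexity, cryptographic assumptions have been used to show that satisfiable formulas are hard to tell from those with short refutations in strong systems [13, 14]. Del Pia [15] uses lattice problems in a similar way for polytopes of Chvátal rank one. These results concern exact feasibility.

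Our main technical result is a gap theorem of a new kind. It is hard to tell an MRF of value $1$ from a convex combination of small MRFs that *each* have value close to $0$. Thus the gap is as large as in the PCP theorem with parallel repetition, while soundness is certified by looking at a few nodes at a time.

Chapter 2 states the results and Chapter 3 collects the tools. Chapters 4 to 6 give the reduction. Chapter 7 derives the bounds on relaxations.

# Chapter 2. Markov random fields and convex relaxations

Throughout, $c$ and $k$ are constants and $\log$ has base 2.

**Definition 2.0.1 (MRF, small MRF).** Let $G$ consist of $N$ nodes and a set of cliques of at most $c$ nodes. Each node takes one of $k$ labels. A parameter vector $\theta$ gives a potential $\theta_C\ge0$ to each clique $C$, and the MAP value is

$$\phi_\infty(\theta)=\max_x\sum_C\theta_C(x_C).$$

We call $\theta$ *$w$-small* if the cliques with $\theta_C\neq0$ cover at most $w$ nodes.

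## 2.1 Upper bounds and decompositions

**Definition 2.1.1 (efficient convex relaxation).** An *efficient upper bound* is a function $U(G,\theta)\ge\phi_\infty(\theta)$ that can be computed to any fixed additive accuracy in time polynomial in $N$ and the input length. It is an *efficient convex relaxation* if it is also convex in $\theta$ for every $G$.

The maximum of $\langle\theta,\mu\rangle$ over any set that does not depend on $\theta$ is convex in $\theta$. So the definition covers LP, SOCP, SDP and L2QP, fixed levels of the usual hierarchies, and relaxations solved by cutting planes. The relaxation may depend arbitrarily on $G$.

The best decomposition into small MRFs gives the bound

$$\mathrm{Dec}_w(\theta)=\inf\Big\{\sum_i\rho^i\phi_\infty(\theta^i):\ \theta=\sum_i\rho^i\theta^i,\ \rho^i\ge0,\ \sum_i\rho^i=1,\ \theta^i\text{ is $w$-small}\Big\}.\tag{2.1.1}$$

We require $\theta^i\ge0$. Allowing reparameterizations, as dual decomposition does, can only lower this bound, so our results apply to that version too.

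## 2.2 The lattice assumption

An instance of GapCVP is a rational basis of a lattice $\mathcal L\subset\mathbb R^n$ of rank $n$ and a rational point $u$. It is a YES instance if $\mathrm{dist}(u,\mathcal L)\le1$ and a NO instance if $\mathrm{dist}(u,\mathcal L)>n^4$. We omit factors polynomial in the input length from its running times.

**Hypothesis L.** There is an integer $\beta\ge1$ such that no deterministic algorithm solves GapCVP in time $2^{O(n/(\log n)^\beta)}$.

To our knowledge, the best algorithms for polynomial approximation factors take time $2^{\Theta(n)}$. The hypothesis follows from the same statement for the gap shortest vector problem [16]. To cover randomized relaxations, state it for randomized algorithms.

## 2.3 Main results

We define a threshold $\alpha_{c,k}$ in two cases:

- For $c=2$ and $k\ge10$, let $\alpha_{2,k}=k^{-\delta_0}$, where $\delta_0>0$ is an absolute constant fixed in Section 6.2.
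- For $c\ge3$ and $k$ a prime power, let $\alpha_{c,k}=k^{\ell-c}$, where $\ell$ is the least integer with $(k^\ell-1)/(k-1)\ge c$.

In particular $\alpha_{3,2}=\frac12$, and $\alpha_{c,k}=k^{2-c}$ when $3\le c\le k+1$.

**Theorem 2.3.1 (gap reduction, unconditional).** *Fix $(c,k)$ as above and $\varepsilon>0$. There are a constant $p_0$ and a deterministic algorithm with the following property. Given a GapCVP instance of large enough dimension $n$ and an integer $K$ with $\log n\le K\le n^{1/10}$, it outputs in time $2^{O(n/K)}$ an MRF of description length $2^{O(n/K)}$ such that*

$$\text{YES}\ \Longrightarrow\ \phi_\infty(\theta)\ge1-\varepsilon,\qquad\qquad \text{NO}\ \Longrightarrow\ \mathrm{Dec}_{K^{p_0}}(\theta)\le\alpha_{c,k}+\varepsilon.$$

*For $c=2$ the YES value is exactly $1$.*

**Theorem 2.3.2 (multiplicative bounds).** *Assume Hypothesis L. Fix $(c,k)$ as above and $\alpha>\alpha_{c,k}$. There is a constant $p$ such that, with $w(N)=(\log\log N)^p$:*

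1. *No efficient upper bound, convex or not, satisfies $\alpha U(G,\theta)\le\mathrm{Dec}_{w(N)}(\theta)$ for all $G$ with $N$ large and all $\theta$.*
2. *No efficient convex relaxation satisfies $\alpha U(G,\theta)\le\phi_\infty(\theta)$ for all $G$ with $N$ large and all $w(N)$-small $\theta$.*

For $c=k=2$, the modularity norm of [1] is, up to normalization,

$$\|\theta\|_{\rm mod}=\sum_{\{i,j\}}|\theta_{ij}(0,0)+\theta_{ij}(1,1)-\theta_{ij}(0,1)-\theta_{ij}(1,0)|.$$

**Theorem 2.3.3 (additive bounds).** *Assume Hypothesis L. There are constants $\delta>0$ and $p$ such that no efficient convex relaxation for $c=k=2$ satisfies $U(G,\theta)\le\phi_\infty(\theta)+\delta\|\theta\|_{\rm mod}$ for all $G$ with $N$ large and all $(\log\log N)^p$-small $\theta$.*

Both convexity and efficiency are needed in Theorem 2.3.2(2) and Theorem 2.3.3. A non-convex bound can inspect the support of $\theta$ and enumerate its $k^{w(N)}=N^{o(1)}$ labelings. The LP with a consistent marginal on every set of $w$ nodes is convex and exact on $w$-small MRFs, but it has size $N^{\Theta(w)}$.

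# Chapter 3. Preliminaries

## 3.1 Constraint systems and local reductions

A *constraint* is a $0/1$ predicate on a tuple of variables. A *system* $\Gamma$ is a finitely supported probability distribution on constraints. Its value $\mathrm{val}(\Gamma)$ is the largest probability of satisfaction under one labeling. It is convex in $\Gamma$. Inequalities between systems are inequalities between measures.

**Definition 3.1.1 (split system).** A system is *$(w,\sigma)$-split* if it is a convex combination of systems that each have at most $w$ constraints and value at most $\sigma$.

A system of arity $c$ with $k$ labels defines an MRF by adding up the weighted predicates. This map is linear and $\phi_\infty=\mathrm{val}$. A $(w,\sigma)$-split system therefore has $\mathrm{Dec}_{cw}\le\sigma$.

**Definition 3.1.2 (local reduction).** An *$r$-local reduction* of gadget size $g$ assigns to each $r$-tuple of constraints a system $\mathcal T(C_1,\dots,C_r)$ with at most $g$ constraints. Different gadgets may share variables. We put $\mathcal T(\Gamma_1,\dots,\Gamma_r)=\mathbb E\,\mathcal T(C_1,\dots,C_r)$ for independent $C_i\sim\Gamma_i$, and $\mathcal T(\Gamma)=\mathcal T(\Gamma,\dots,\Gamma)$.

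**Proposition 3.1.3 (local reductions preserve splitting).** *Let $\Gamma$ be $(w,\sigma)$-split. Suppose that $\mathrm{val}(\Gamma')\le\sigma$ implies $\mathrm{val}(\mathcal T(\Gamma'))\le\sigma'$ for all systems $\Gamma'$ on the constraints of $\Gamma$. Then for each $\varepsilon>0$, $\mathcal T(\Gamma)$ is $(O_{r,\varepsilon}(gw^r),\sigma'+\varepsilon)$-split.*

*Proof.* Write $\Gamma=\mathbb E\gamma$, where the random system $\gamma$ has at most $w$ constraints and value at most $\sigma$. Take independent copies $\gamma_1,\dots,\gamma_J$ with average $\bar\gamma$. By convexity $\mathrm{val}(\bar\gamma)\le\sigma$, so $\mathrm{val}(\mathcal T(\bar\gamma))\le\sigma'$.

Now $\mathcal T(\bar\gamma)$ is the average of $\mathcal T(\gamma_{j_1},\dots,\gamma_{j_r})$ over all index tuples. Let $\gamma'$ be the average over the tuples with distinct indices. Then $\mathcal T(\bar\gamma)\ge(1-r^2/J)\gamma'$, so $\mathrm{val}(\gamma')\le\sigma'+\varepsilon$ for $J=J(r,\varepsilon)$ large. The system $\gamma'$ has at most $g(Jw)^r$ constraints, and $\mathbb E\gamma'=\mathcal T(\Gamma)$ by independence. □

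## 3.2 Tools from probabilistically checkable proofs

**Fact 3.2.1 (proofs of proximity [17, 18]).** *For each $\eta>0$ there are $\eta'>0$ and a polynomial-time map from Boolean circuits to 3-CNF formulas, on the input bits and auxiliary variables, with the following properties. An accepted input extends to a satisfying assignment. If an input is at relative Hamming distance at least $\eta$ from all accepted inputs, each extension violates at least an $\eta'$ fraction of the clauses.*

We may assume that each clause has three distinct variables.

**Fact 3.2.2 (parallel repetition [19]).** *For each $\eta>0$ there is $\eta'>0$ such that, if a two-player game with any question distribution and at most $10$ answers per player has value at most $1-\eta$, its $r$-fold repetition has value at most $2^{-\eta'r}$.*

Repetition is an $r$-local reduction of gadget size $1$.

**Fact 3.2.3 (Chan's reduction [6]).** *Let $c\ge3$, let $\mathcal A$ be a finite abelian group, and let $S\subset\mathcal A^c$ be a proper subgroup that projects onto $\mathcal A^2$ in every pair of coordinates. For each $\varepsilon>0$ there is $\sigma>0$ such that the following holds. For bipartite systems of $D$-to-$1$ projection constraints, with any fixed $D$ and label sets, there is an explicit $c$-local reduction of constant gadget size. Its constraints require $c$ variables to lie in a coset of $S$. It takes value $1$ to value at least $1-\varepsilon$, and value at most $\sigma$ to value at most $|S|/|\mathcal A|^c+\varepsilon$.*

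Locality is how the reduction is built. It forms $c$ instances, each applying a dictator test to one random edge, and then takes their direct sum. A constraint of the sum thus depends on $c$ independent edges. The case $c=3$ is due to Håstad [5].

## 3.3 Tools from the geometry of numbers

We write $\mathcal L^*$ for the dual lattice, $(a_i^*)$ for the basis dual to $(a_i)$, $\|\cdot\|$ for the Euclidean norm, and $\|x\|_{\mathbb T}$ for the distance from $x\in\mathbb R$ to $\mathbb Z$.

**Fact 3.3.1 (transference [20]).** *There is an absolute constant $C_0$ such that for each $u\notin\mathcal L$, some nonzero $y\in\mathcal L^*$ has $\|\langle y,u\rangle\|_{\mathbb T}/\|y\|\ge\mathrm{dist}(u,\mathcal L)/(C_0n)$.*

**Fact 3.3.2 (well-conditioned bases [21]).** *For $\log n\le r\le n$, one can compute in deterministic time $2^{O(r)}$ a basis of $\mathcal L$ with $\max_i\|a_i\|\,\|a_i^*\|\le n^{O(n/r+\log n)}$.*

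The second fact combines slide reduction with Seysen's basis reduction.

# Chapter 4. From lattices to linear equations modulo $q$

For $x\in\mathbb Z_q$, let $|x|$ be the least absolute value of a representative. For a vector, $|v|$ is the maximum over its coordinates. The triangle inequality holds.

**Definition 4.0.1 (close and far).** Let $H$ be a matrix and $b$ a vector over $\mathbb Z_q$, and let $B,Y$ be positive integers. The instance $(H,b)$ is

- *close* if $He=b$ for some $e$ with $|e|\le B$;
- *far* if $|H^{\mathsf T}\lambda|\le Y$ and $|\langle\lambda,b\rangle|\ge q/8$ for some $\lambda$.

**Proposition 4.0.2 (modular form).** *Let $n$ be large and $\log n\le K\le n^{1/10}$. From a GapCVP instance one can compute, in time $2^{O(n/K)}$, a prime $q$, integers $B,Y$ and an instance with $H\in\mathbb Z_q^{n\times2n}$ such that*

$$\log q=O(K^2),\qquad q>600\,n^2BY.$$

*YES instances become close and NO instances become far.*

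*Proof.* **Construction.** Apply Fact 3.3.2 with $r=\lceil n/K\rceil$. We get a basis and an integer $\kappa\le n^{O(K)}$ with $\|a_i\|\|a_i^*\|\le\kappa$ for all $i$. Put $\Lambda=2n^4\kappa$ and $Q=\Lambda^4$. Choose a prime $q\in[\Lambda^6,2\Lambda^6]$ and let $P=q/Q\in[\Lambda^2,2\Lambda^2]$. Set

$$\eta=(C_0+1)n^{-3},\qquad B=Q\lceil\sqrt n\,\rceil,\qquad Y=\lceil2P\eta\rceil.$$

Then $BY=O(qn^{-5/2})$, which gives the stated inequality.

A YES instance satisfies

$$\|\langle a_i^*,u\rangle\|_{\mathbb T}\le\|a_i^*\|\quad\text{for all }i.\tag{4.0.1}$$

If this fails, output the far instance $H=0$, $b=(\lfloor q/2\rfloor,0,\dots,0)$.

Otherwise put $\mu_i=\lceil n^{-4}/\|a_i^*\|\rceil$. Let $D$ be the matrix whose $i$th row is $\mu_ia_i^*$ if $\|a_i\|\ge1$, and zero if $\|a_i\|<1$. Its rows lie in $\mathcal L^*$ and have length at most $2\kappa$. Round $PD$ and $qDu$ entrywise to the nearest integers, obtaining $A$ and $b$. Output $H=[A\mid \mathrm{Id}]$ and $b$, reduced modulo $q$.

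**YES case.** Let $u-v\in\mathcal L$ with $\|v\|\le1$, so that $qDu\equiv qDv\pmod q$. Let $e'$ be the rounding of $Qv$, so $|e'|\le Q$. We have

$$Ae'-qDv=Q(A-PD)v+A(e'-Qv).$$

The entries of the first term are at most $Q\sqrt n/2$ in absolute value, and those of the second at most $\Lambda^3\le Q/4$. Hence $e''=b-Ae'$ has $|e''|\le B$, and $H(e',e'')=b$.

**NO case.** Take the vector $y_0$ of Fact 3.3.1 and let $\nu=\|\langle y_0,u\rangle\|_{\mathbb T}\in(0,\frac12]$. Then $y=\lfloor1/(2\nu)\rfloor y_0$ satisfies

$$\|y\|\le C_0n^{-3}<1,\qquad\|\langle y,u\rangle\|_{\mathbb T}\ge\tfrac14.$$

Write $y=\sum z_ia_i^*$. The integer $z_i=\langle y,a_i\rangle$ vanishes when $\|a_i\|<1$. Let $\lambda_i$ be $z_i/\mu_i$ rounded toward zero. Its absolute value is at most $n^4\|a_i\|\|a_i^*\|\le\Lambda$.

The remainder $z_i-\lambda_i\mu_i$ has absolute value at most $\mu_i-1<n^{-4}/\|a_i^*\|$. So $y'=D^{\mathsf T}\lambda$ satisfies $\|y'-y\|\le n^{-3}$, and (4.0.1) gives $\|\langle y'-y,u\rangle\|_{\mathbb T}\le n^{-3}$. Thus $\|y'\|\le\eta$ and $\|\langle y',u\rangle\|_{\mathbb T}\ge\frac15$.

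Finally, $A^{\mathsf T}\lambda$ differs from $Py'$ by at most $n\Lambda/2$ in each entry, and $n\Lambda\le P\eta$. This gives $|H^{\mathsf T}\lambda|\le Y$. Likewise $\langle\lambda,b\rangle$ differs from $q\langle y',u\rangle$ by at most $n\Lambda/2$, so $|\langle\lambda,b\rangle|\ge q/8$. □

# Chapter 5. A constant gap certified by small clusters

An instance cannot be both close and far, since $\langle H^{\mathsf T}\lambda,e\rangle=\langle\lambda,b\rangle$ would be both small and large. We turn this contradiction into a small set of constraints of which a constant fraction must fail.

The *name* of a variable holds a short piece of an encoding of $\lambda$, so that all names can be listed. Its *label* holds a few inner products with $e$. The reduction does not know $\lambda$, so we also mask it. Each single constraint then looks nearly independent of $\lambda$.

Several ingredients are borrowed. Enumerating blocks of a dual vector recalls the algorithm of Blum, Kalai and Wasserman [22]. Encoding a few long vectors in parallel, and applying every matrix to every block, comes from parameterized inapproximability [23, 24]. We also use the plane test for tensor codes [25, 26], one round of sum-check [27], and masking by a large random shift [28].

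**Proposition 5.0.1 (basic system).** *From the output of Proposition 4.0.2 one can construct, in time $2^{O(n/K)}$, a system $\Gamma$ of binary constraints such that:*

1. *labels have $K^{O(1)}$ bits, and the label sets and predicates have circuits of size $K^{O(1)}$;*
2. *if the instance is close, $\mathrm{val}(\Gamma)=1$;*
3. *if it is far, $\Gamma$ is $(K^{O(1)},1-\frac1{1152})$-split.*

## 5.1 Variables and constraints

Set

$$d=K^3,\quad I=[d]^3,\quad t=|I|=K^9,\quad h=\lceil2n/t\rceil,\quad m=th\le3n,\quad X=[8d].$$

We regard $[d]$ and $X$ as subsets of the field $\mathbb Z_q$. Pad $H$ with zeros to size $m\times m$, and pad $b$ accordingly. Split vectors of length $m$ into $t$ blocks of length $h$, indexed by $I$. Split $H$ into $h\times h$ blocks $H_{lj}$. Put $R=2mY$ and $\Delta=hRB$. Since $32t\Delta=64m^2BY<q$,

$$q/(8t)>4\Delta.\tag{5.1.1}$$

A polynomial is *low-degree* if its degree in each variable is less than $d$. Let $L_l(z)$, $l\in I$, be the low-degree Lagrange polynomials of the grid $I$. For $\xi\in\mathbb Z_q^m$ and $s\in\{0,1\}^I$, define polynomials with values in $\mathbb Z_q^h$:

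$$\hat\xi(z)=\sum_lL_l(z)\xi_l,\qquad g_{\xi,s}(x)=\sum_{z\in\{x\}\times[d]^2}\ \sum_{l,j}s_jL_l(z)H_{lj}^{\mathsf T}\hat\xi(z).$$

The second has degree less than $2d$, and

$$y_{\xi,s}:=\sum_{x\in[d]}g_{\xi,s}(x)=\sum_js_j(H^{\mathsf T}\xi)_j.\tag{5.1.2}$$

There are three kinds of variables.

- **Planes** $(i,x,f)$, where $i\in\{1,2,3\}$, $x\in X$, and $f$ is a low-degree polynomial on the plane $z_i=x$ with values in $\mathbb Z_q^h$. A label is a low-degree polynomial $\Phi$ on that plane, with values in $\mathbb Z_q^{I\times I\times I}$, such that
$$\sum_j\Phi_{l,j,j}=\langle f,b_l\rangle\quad\text{for every }l\in I.\tag{5.1.3}$$
- **Sums** $g$, where $g$ is a univariate polynomial of degree less than $2d$ with values in $\mathbb Z_q^h$. A label is a polynomial $\Psi$ of degree less than $2d$ with values in $\mathbb Z_q^I$.
- **Points** $v\in\mathbb Z_q^h$. A label is a vector $\psi\in\mathbb Z_q^I$.

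The *planes of $\xi$* are the $24d$ variables $(i,x,\hat\xi|_{z_i=x})$. We define three systems.

- $\mathsf P(\xi)$: choose two non-parallel planes of $\xi$ uniformly. Require their labels to agree on the common line.
- $\mathsf S(\xi,s)$: choose $x\in X$ uniformly. Let $\Psi$ label $g_{\xi,s}$ and let $\Phi$ label the plane $z_1=x$ of $\xi$. Require, for all $j'\in I$,
$$\Psi(x)_{j'}=\sum_{z\in\{x\}\times[d]^2}\ \sum_{l,j}s_jL_l(z)\Phi(z)_{l,j,j'}.\tag{5.1.4}$$
- $\mathsf N(\xi,s,\omega)$, a single constraint: let $\Psi$ label $g_{\xi,s}$ and let $\psi$ label the point $y_{\xi,s}+\omega$. Require $|\psi-\sum_{x\in[d]}\Psi(x)|\le\Delta$.

With $\xi$, $s$ and $\omega\in\{-R,\dots,R\}^h$ independent and uniform, let

$$\Gamma=\tfrac13\,\mathbb E\big[\mathsf P(\xi)+\mathsf S(\xi,s)+\mathsf N(\xi,s,\omega)\big].\tag{5.1.5}$$

## 5.2 Size and completeness

A name contains at most $hd^2=m/d$ field elements, besides $i$ and $x$. Since $\log q=O(K^2)$, there are $2^{O(n/K)}$ variables.

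We compute the weights without enumerating $\xi$. The other random choices take at most $O(d^2)\,2^tq^h=2^{O(n/K)}$ values, because $t\le n/K$. Once they are fixed, the pair of names is an affine function of $\xi$, and it determines the constraint. That pair is uniform on an affine subspace, which we find by Gaussian elimination and then list.

A label contains at most $d^2t^3$ field elements. In (5.1.3) the polynomials $\langle f,b_l\rangle$ are computed in advance and wired into the circuit. No circuit handles a vector of length $h$, so all have size $K^{O(1)}$. This proves part 1.

For part 2, let $He=b$ with $|e|\le B$. Use the labels

$$\Phi_{l,j,j'}=\langle f,H_{lj}e_{j'}\rangle,\qquad\Psi_{j'}=\langle g,e_{j'}\rangle,\qquad\psi_{j'}=\langle v,e_{j'}\rangle.$$

Condition (5.1.3) follows from $He=b$. The constraints of $\mathsf P$ and $\mathsf S$ hold identically. Those of $\mathsf N$ hold because $|\langle\omega,e_{j'}\rangle|\le hRB=\Delta$.

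## 5.3 The plane test

We include the short proof of the following known statement [25, 26].

**Proposition 5.3.1 (plane test).** *Suppose a labeling violates $\mathsf P(\xi)$ with probability at most $\frac1{48}$. Then one low-degree trivariate polynomial $\Pi$ agrees with the labels of at least $4d$ of the $8d$ planes $z_1=x$ of $\xi$. Moreover, $\sum_j\Pi_{l,j,j}=\langle\hat\xi,b_l\rangle$ for every $l$.*

*Proof.* Two non-parallel planes *conflict* if their labels differ on the common line. A plane is *good* if it has fewer than $2d$ conflicts. There are at most $3(8d)^2/48=4d^2$ conflicting pairs, so at most $4d$ planes are not good.

Two conflicting planes differ at no fewer than $7d$ points of $X^3$. The plane in the third direction through each such point conflicts with one of them. Hence two good planes never conflict.

Interpolate $\Pi$ from $d$ good planes in direction 1. Each good plane in direction 2 agrees with $\Pi$ on $d$ parallel lines, and so everywhere. There are at least $4d$ of these planes, so the same argument applies to every good plane in direction 1. The last identity is between low-degree polynomials. By (5.1.3) it holds on at least $d$ parallel planes, so it holds identically. □

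## 5.4 Small clusters of low value

Suppose now that the instance is far, with witness $\lambda$. Let $T=\lceil8\ln(2q^t)\rceil$. A list of $T$ vectors in $\{0,1\}^I$ is *spread* if, for every $\zeta\in\mathbb Z_q^I$ with $|\zeta|>4\Delta$, at least $T/4$ of its entries $s$ satisfy $|\langle s,\zeta\rangle|>2\Delta$.

A uniformly random list is spread with probability at least $\frac12$. Indeed, if $|\zeta_j|>4\Delta$, two vectors $s$ that differ only in coordinate $j$ cannot both have $|\langle s,\zeta\rangle|\le2\Delta$. So each entry succeeds with probability at least $\frac12$. Hoeffding's inequality and a union bound give failure probability at most $q^te^{-T/8}\le\frac12$.

By (5.1.2), $|y_{\lambda,s}|\le tY$. We identify $y_{\lambda,s}$ with its smallest integer representative. Let $R'=R-tY$. Given $\xi$, a list, and $\omega\in\{-R',\dots,R'\}^h$, set

$$\xi^0=\xi,\qquad\xi^1=\xi+\lambda,\qquad\omega^0_s=\omega,\qquad\omega^1_s=\omega-y_{\lambda,s}.$$

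Both shifts lie in $\{-R,\dots,R\}^h$. The *cluster* of these data is

$$\gamma=\frac16\sum_{\tau\in\{0,1\}}\mathop{\mathbb E}_{s\text{ in the list}}\big[\mathsf P(\xi^\tau)+\mathsf S(\xi^\tau,s)+\mathsf N(\xi^\tau,s,\omega^\tau_s)\big].\tag{5.4.1}$$

It has $O(d^2+dT)=K^{O(1)}$ constraints. Its two halves share their point variables, because

$$y_{\xi^0,s}+\omega^0_s=y_{\xi^1,s}+\omega^1_s.\tag{5.4.2}$$

**Proposition 5.4.1 (value of a cluster).** *If the list is spread, $\mathrm{val}(\gamma)\le1-\frac1{288}$.*

*Proof.* Suppose a labeling violates weight at most $\frac1{288}$. Then each of the six parts of (5.4.1) fails with probability at most $\frac1{48}$. Take $\Pi^0,\Pi^1$ from Proposition 5.3.1 and define a $t\times t$ matrix

$$Z_{j,j'}=\sum_{l\in I}\big(\Pi^1(l)-\Pi^0(l)\big)_{l,j,j'}.$$

Its trace is $\sum_l\langle\lambda_l,b_l\rangle=\langle\lambda,b\rangle$. By (5.1.1), some $j^*$ has $|Z_{j^*,j^*}|>4\Delta$. Let $\zeta$ be column $j^*$ of $Z$. At least a quarter of the list has $|\langle s,\zeta\rangle|>2\Delta$.

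Let $\Psi^\tau_s(x)$ be the right side of (5.1.4) with $\Pi^\tau$ in place of $\Phi$. It has degree less than $2d$, and

$$\sum_{x\in[d]}\big(\Psi^1_s(x)-\Psi^0_s(x)\big)_{j^*}=\langle s,\zeta\rangle.\tag{5.4.3}$$

If the label of $g_{\xi^\tau,s}$ is not $\Psi^\tau_s$, the two differ at no fewer than $6d$ points $x\in X$. For at least $2d$ of these, the plane $z_1=x$ agrees with $\Pi^\tau$. So $\mathsf S(\xi^\tau,s)$ fails with probability at least $\frac14$. For each $\tau$ this can happen for at most a fraction $\frac4{48}$ of the list. The constraint $\mathsf N$ fails for at most a fraction $\frac1{48}$.

Since $2(\frac4{48}+\frac1{48})<\frac14$, some $s$ with $|\langle s,\zeta\rangle|>2\Delta$ avoids all these events. By (5.4.2), both sums $\sum_{x\in[d]}\Psi^\tau_s(x)$ are then within $\Delta$ of the same point label. This contradicts (5.4.3). □

## 5.5 Decomposition into clusters

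Draw $\xi$, the list and $\omega\in\{-R',\dots,R'\}^h$ independently and uniformly. For each $\tau$, the vector $\xi^\tau$ is uniform and independent of $(s,\omega^\tau_s)$. Given $s$, the shift $\omega^\tau_s$ is uniform on a subset of $\{-R,\dots,R\}^h$ of relative size

$$\Big(\frac{2R'+1}{2R+1}\Big)^h\ge\Big(1-\frac1{2h}\Big)^h\ge\frac12.$$

Comparing (5.4.1) with (5.1.5) gives $\mathbb E\gamma\le2\Gamma$. Condition on the list being spread. Under the new law, $\mathbb E\gamma\le4\Gamma$.

Hence $\Gamma=\frac14\mathbb E\gamma+\frac34\Gamma'$ for some system $\Gamma'$. Draw one constraint $C\sim\Gamma'$, viewed as a system. Then

$$\Gamma=\mathbb E\big[\tfrac14\gamma+\tfrac34C\big].$$

Each system inside the expectation has $K^{O(1)}$ constraints and value at most $1-\frac1{1152}$. This completes the proof of Proposition 5.0.1. □

# Chapter 6. Constant label sets and higher order cliques

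## 6.1 Boolean variables

**Proposition 6.1.1 (Boolean system).** *There is an absolute $\delta_1>0$ such that, for $\log n\le K\le n^{1/10}$, GapCVP reduces in time $2^{O(n/K)}$ to a system of 3-clauses that is satisfiable in the YES case and $(K^{O(1)},1-\delta_1)$-split in the NO case.*

*Proof.* Start from Proposition 5.0.1. Pad all labels to a common length and encode them with an explicit binary linear code of constant rate and constant relative distance $4\eta$. Replace each variable by a block of bits.

For each constraint, consider the circuit checking that its two blocks encode valid labels that satisfy it. Apply Fact 3.2.1 with private auxiliary variables, and weight the clauses uniformly. This is a $1$-local reduction of gadget size $K^{O(1)}$, and it preserves satisfiability.

For soundness, decode each block to a nearest codeword of a valid label. If the decoded labels violate a constraint, its two blocks are at relative distance at least $\eta$ from every accepted pair. An $\eta'$ fraction of its clauses then fails. So value at most $1-\frac1{1152}$ becomes value at most $1-\frac{\eta'}{1152}$, for any weights on the constraints. Proposition 3.1.3 finishes the proof. □

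## 6.2 Proof of Theorem 2.3.1

Form the clause–variable game: choose a clause and one of its variables, and require consistent labels. The labels of a clause are its seven satisfying patterns, with the three patterns having exactly one true literal listed twice. There are ten labels, and each projection is $5$-to-$1$. This reduction is $1$-local, and it takes value at most $1-\delta_1$ to value at most $1-\delta_1/3$.

Apply Proposition 3.1.3 to this step and then to $r$-fold repetition (Fact 3.2.2). For an absolute $\delta_2>0$ and any fixed $r$ and $\varepsilon'>0$, we obtain a system of $5^r$-to-$1$ projections with at most $10^r$ labels. It is satisfiable in the YES case. In the NO case it is

$$\big(K^{O(1)},\,2^{-\delta_2r}+\varepsilon'\big)\text{-split}.\tag{6.2.1}$$

**Pairwise MRFs.** Take $r=\lfloor\log_{10}k\rfloor\ge\frac12\log_{10}k$ and $\varepsilon'=\varepsilon$. Add labels that satisfy no constraint until each variable has $k$ labels. The theorem follows with $\delta_0=\delta_2/(2\log10)$.

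**Cliques of size $c\ge3$.** The space $\mathbb F_k^\ell$ contains $c$ pairwise linearly independent vectors $v_1,\dots,v_c$. The subgroup

$$S=\{(\langle v_1,x\rangle,\dots,\langle v_c,x\rangle):x\in\mathbb F_k^\ell\}$$

projects onto every pair of coordinates, and $|S|\le k^\ell<k^c$. Take $\sigma$ from Fact 3.2.3 with error $\varepsilon/2$. Choose $r$ and $\varepsilon'$ so that the value in (6.2.1) is at most $\sigma$, and apply that reduction. The YES value is at least $1-\varepsilon$. By Proposition 3.1.3, the NO system is $(K^{O(1)},k^{\ell-c}+\varepsilon)$-split.

There are a constant number of steps, each with polynomial blow-up. The time and the description length therefore remain $2^{O(n/K)}$. □

# Chapter 7. Consequences for convex relaxations

## 7.1 Multiplicative bounds

*Proof of Theorem 2.3.2.* Choose $\varepsilon$ with $(\alpha_{c,k}+\varepsilon)/\alpha<1-\varepsilon$. Apply Theorem 2.3.1 with $K=\lceil(\log n)^\beta\rceil$, and add isolated nodes so that $N\ge2^{n/K}$. For large $n$ we have $\log\log N\ge\frac12\log n$. Hence $K^{p_0}\le w(N)$ with $p=\beta p_0+1$.

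Let $U$ be as in part 1. Then $U\ge1-\varepsilon$ in the YES case and $U\le(\alpha_{c,k}+\varepsilon)/\alpha$ in the NO case. One evaluation to constant accuracy solves GapCVP in time $2^{O(n/K)}$, contradicting Hypothesis L.

Let $U$ be as in part 2. For every decomposition in (2.1.1),

$$\alpha U(G,\theta)\le\sum_i\rho^i\,\alpha U(G,\theta^i)\le\sum_i\rho^i\phi_\infty(\theta^i).$$

So $\alpha U\le\mathrm{Dec}_{w(N)}$, which part 1 excludes. □

## 7.2 Additive bounds

*Proof of Theorem 2.3.3.* Use Proposition 6.1.1 with the same choice of $K$ and the same padding. Give each clause a private bit $z$, and let $s$ be its number of true literals. The function

$$1-\tfrac12(s-z-1)(s-z-2)$$

has maximum over $z$ equal to $1$ if $s\ge1$, and to $0$ if $s=0$. It is quadratic in four bits, with six pairwise coefficients $\pm1$. After adding an absolute constant $C_1$, it is a sum of nonnegative unary and pairwise potentials.

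This gives a linear map from clause systems $\Gamma$ to binary pairwise MRFs with $\phi_\infty=C_1+\mathrm{val}(\Gamma)$ and modularity norm at most $6$. Take $\delta=\delta_1/12$. A relaxation as in the theorem has $U\ge C_1+1$ in the YES case. In the NO case, convexity gives $U\le C_1+1-\delta_1/2$. This again contradicts Hypothesis L. □

## 7.3 Role of the assumption

Larger clusters allow a weaker assumption and give a stronger time bound.

**Proposition 7.3.1 (quasi-polynomial time).** *Fix $(c,k)$ and $\alpha$ as in Theorem 2.3.2, and let $w(N)=(\log N)^\eta$ with $\eta>0$. There is $\kappa>0$ such that the following holds. If an upper bound with $\alpha U\le\mathrm{Dec}_{w(N)}$ can be evaluated to any fixed accuracy in time $2^{O((\log M)^{1+\kappa})}$ on inputs of length $M$, then GapCVP is solvable in time $2^{O(n^{1-\kappa^2})}$.*

*Proof.* Repeat Section 7.1 with $K=\lfloor n^\kappa\rfloor$ and $\kappa=\min\{\frac1{10},\frac{\eta}{2p_0}\}$. Then $K^{p_0}\le n^{\eta/2}\le w(N)$ and $\log M=O(n^{1-\kappa})$. □

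One should not expect to replace the lattice problem by an NP-complete one. When $w=O(\log N)$, a bound on $\mathrm{Dec}_w$ has a short certificate. By Carathéodory's theorem, polynomially many clusters suffice. Given their node sets, a linear program of polynomial size finds the best decomposition. Both sides of our gap thus have NP certificates, and a many-one NP-hardness proof would give NP = coNP.

# Chapter 8. Synthesis and Conclusion

## 8.1 Summary

Table 8.1 compares what efficient convex relaxations achieve on all MRFs with what they cannot achieve on small ones.

| Setting | Achieved on all MRFs | Impossible on small MRFs |
|---|---|---|
| $c=3$, $k=2$ | $\frac12$ [29] | above $\frac12$ |
| $k=2$, $c=2^\ell-1$, $\ell\ge2$ | $(1-o(1))\,c/2^c$ [30, 31] | above $(c+1)/2^c$ |
| $k$ a large prime power, $c=\frac{k^\ell-1}{k-1}$, $\ell\ge2$ | $\Omega(c/k^{c-1})$ [32] | above $(1+c(k-1))/k^c$ |
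| $k$ a prime power, $3\le c\le k+1$ | $1/k^{c-1}$ [1, 33] | above $1/k^{c-2}$ |
| $c=2$, $k\ge10$ | $\Omega((\log k)/k)$ [34] | above $k^{-\delta_0}$ |
| $c=k=2$, additive error | $O(\Vert\theta\Vert_{\rm mod})$ [1] | $\delta\Vert\theta\Vert_{\rm mod}$ |

Table 8.1: Bounds for nonnegative potentials. The last column assumes Hypothesis L, and "small" means supported on $(\log\log N)^{O(1)}$ nodes.

The first row is tight and the second is asymptotically tight. The third and last rows are tight up to an absolute constant. In these cases, under Hypothesis L, no new principle for designing efficient convex relaxations can substantially improve the known guarantees, even on MRFs that are trivial to solve.

## 8.2 Open questions

Does the basic SDP give the optimal bound on small MRFs for every fixed family of potentials? The natural route is a version of Theorem 2.3.1 for unique games. A proof of the Unique Games Conjecture has been announced [35], but we have not shown that its reduction is local in the sense of Definition 3.1.2.

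For constant $w$ there is an efficient convex relaxation that is exact on $w$-small MRFs. For $w=(\log\log N)^p$ our lower bounds apply. We do not know whether they hold for every unbounded $w(N)$.
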